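# COVERAGE OF KERNEL AND NEAREST NEIGHBOR CONDITIONAL QUANTILES WITHOUT SMOOTHNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $(X_0,Z_0),\dots,(X_n,Z_n)$ be exchangeable in $R^d\times R$. Estimate the conditional $p$-quantile of $Z_0$ by an order statistic of the responses whose covariates lie within Euclidean distance $h$ of $X_0$ (the uniform kernel), or are its $k$ nearest neighbors. We bound the probability that $Z_0$ exceeds the estimate by more than $\delta$. The distribution enters the bounds only through the entropy $H$ of $Z_0$ rounded to precision $\delta$.

Put $\alpha=1-p$. For the kernel estimator, this probability is at most $\alpha+\eta$ outside $C_dH/\eta^2$ octaves of $h$. For the nearest neighbor estimator with distinct covariates, it is at most $(2d-1)\alpha+\eta$ outside $C_{d,\eta}(1+H)$ octaves of $k$, and $2d-1$ cannot be replaced by any number below $d$. Neither count depends on $n$. At a single prescribed $h$ or $k$, the factor multiplying $\alpha$ can be exponential in $d$.

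## 1. Introduction

Let $(X,Z)$ take values in $R^d\times R$, and let $\xi_p(x)$ be the conditional $p$-quantile of $Z$ given $X=x$. A new response exceeds $\xi_p(X)$ with probability at most $\alpha=1-p$. We ask how much of this property is inherited by the kernel and nearest neighbor (NN) estimators of $\xi_p$, when no regularity is assumed of the design or of the conditional distribution.

Bhattacharya and Gangopadhyay (1990) studied these estimators as processes in the bandwidth $h$ and in the number of neighbors $k$. For $d=1$ and twice differentiable densities, they showed that the two processes have the same kind of Bahadur representation and Brownian limit. Under such conditions the two methods are interchangeable. Bugni, Canay and Kim (2026) give recent approximations for the underlying induced order statistics at a fixed point. Without smoothness there is the consistency theory of Stone (1977), but its conclusions are not uniform over distributions.

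Uniform statements are the subject of conformal prediction. Nontrivial coverage conditional on $X=x$ cannot be guaranteed [Vovk (1012 is not meant; 2012), Lei and Wasserman (2014)]. For the plain kernel quantile, Guan (2023) showed that even the marginal coverage can be arbitrarily poor, and she repaired it by recalibrating the level. Hore and Barber (2024), who call the plain method baseLCP, repaired it by moving the center of the kernel at random. Conrad et al. (2026) give further guarantees for localized conformal prediction under regularity conditions.

In this paper the estimators are left unmodified and the smoothing parameter is allowed to vary. For every distribution, the failures of the kernel quantile are confined to a number of octaves of $h$ controlled by the entropy of the rounded response (Theorem K1). The NN quantile has this property if and only if $d=1$. In higher dimensions, the factor by which it can inflate $\alpha$ over unboundedly many octaves lies between $d$ and $2d-1$ (Theorems N1 and N2). Thus the factor exponential in $d$, familiar from Stone's covering of $R^d$ by cones, occurs only at exceptional scales. We know of no earlier distribution-free results of this kind for either estimator.

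Several tools in the proofs are borrowed:

- The comparison of moving averages with a dyadic martingale goes back to Jones, Kaufman, Rosenblatt and Wierdl (1998).
- Random grids for irregular measures are used as in Nazarov, Treil and Volberg (2003).
- Entropy is summed over scales in the spirit of Hochman and Shmerkin (2012).
- The ordering in Section 6 is the heavy path device of Sleator and Tarjan (1983).

An arbitrary design may put much of its mass near the boundary of a ball, a difficulty also met by Hochman (2010). We deal with it by isotonic regression.

## 2. The Main Results

Let $(X_i,Z_i)$, $0\le i\le n$, be exchangeable. The pair with index $0$ is the new observation. Given $K$ of the responses $Z_1,\dots,Z_n$, their sample $p$-quantile will mean the $\lceil p(K+1)\rceil$-th smallest of them, or $+\infty$ if this rank exceeds $K$.

The kernel estimator $\tilde\xi_{nh}$ is the sample $p$-quantile of the $Z_i$ with $|X_i-X_0|\le h$. The NN estimator $\hat\xi_{nk}$, $1\le k\le n$, is that of the responses of the $k$ points nearest to $X_0$. Distances are Euclidean. Ties in distance are broken by independent uniform variables attached to the observations.

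Fix a tolerance $\delta>0$, and let

$$W_i=\lfloor Z_i/\delta\rfloor,\qquad H=-\sum_w P(W_0=w)\log P(W_0=w).$$

If $Z_0$ is discrete we also allow $\delta=0$, with $W_i=Z_i$. We assume $H<\infty$. For example, $H\le\log(1+1/\delta)$ when $0\le Z_0\le1$.

An *octave* is an interval between consecutive powers of 2. Constants written $C_d$, $C_{d,\eta}$, and so on depend only on their subscripts.

**Theorem K1.** *For $j\in\mathbb Z$, let $M_j$ be the event that $Z_0>\tilde\xi_{nh}+\delta$ for some $h\in[2^{-j-1},2^{-j}]$. There are numbers $\epsilon_j\ge0$, not depending on $p$, such that*

$$\sum_{j\in\mathbb Z}\epsilon_j^2\le C_dH\qquad\text{and}\qquad \sqrt{P(M_j)}\le\sqrt\alpha+\epsilon_j .$$

*More generally, for every $\omega:R^d\to[0,1]$ with Lipschitz constant at most $2^j$,*

$$\{E[\omega(X_0)1(M_j)]\}^{1/2}\le\{\alpha E\,\omega(X_0)\}^{1/2}+\epsilon_j. \tag{1}$$

**Theorem N1.** *Suppose that $X_0,\dots,X_n$ are distinct a.s., and let $\eta>0$. For all $k$ outside at most $C_{d,\eta}(1+H)$ octaves, and for all $p$,*

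$$P(Z_0>\hat\xi_{nk}+\delta)\le(2d-1)\alpha+\eta. \tag{2}$$

**Remarks.**

1. By Theorem K1, $P(M_j)\le\alpha+\eta$ for all but $9C_dH/\eta^2$ values of $j$. Since $M_j$ is a union over $h$, the bandwidth may be chosen within the octave by any local, data-dependent rule. Inequality (1) extends the guarantee to subpopulations defined at the resolution of the bandwidth.

2. Let $0\le Z_0\le 1$ and $\log(1/\delta_n)=o(\log n)$, with $\delta_n\le 1$. Among the octaves of $h$ in $[n^{-b},n^{-a}]$, $a<b$, and among the octaves of $k$ in $[1,n]$, the exceptional proportion then tends to zero uniformly over all distributions. Which octaves are exceptional depends on the distribution. The constants obtained here are large, so the theorems are not numerical guarantees for moderate $n$.

3. Applying the theorems to $-Z$ and $1-p$ bounds the probability that $Z_0$ falls more than $\delta$ below the $\lfloor p(K+1)\rfloor$-th order statistic. So the coverage in Theorem K1 does not come from the estimator being conservative.

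4. Exceptional octaves must be allowed. Take $D\ge e^{cd}$ unit vectors with mutual distances at least $1.1$. Put mass $\pi/D$ near each of them, with $Z=1$, and mass $1-\pi$ near the origin, with $Z=0$. Take iid data, $\delta<1$, and either $h=1.05$ or $k/n\to1-\pi+\pi/D$. The probability of exceedance tends to $\pi$ whenever $\pi/(1-\pi)<D\alpha/(1-\alpha)$.

5. The number of exceptional octaves must grow linearly in $H$. If $Z=X$ is uniform on $[0,1]$ and $p<1/2$, then for large $n$ the probability of exceedance is near 1 whenever $h$, or $k/n$, is small but much larger than $\delta$.

## 3. Lower Bounds for NN Estimators with Varying k and Kernel Estimators with Varying Bandwidth

The observations in this section are iid. The first theorem shows that the NN method can multiply the odds of exceedance by $d$ at essentially all $k$ at once.

**Theorem N2.** *Given $d\ge2$, $p$ and $\eta>0$, there are $k_0$ and $c>0$ with the following property. For every $n$ there is a distribution, with $X$ nonatomic in the unit ball and $Z\in\{0,1\}$, such that*

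$$P\big(Z_0=1,\ \hat\xi_{nk}=0\text{ for all }k_0\le k\le cn\big)\ \ge\ \frac{d\alpha}{1+(d-1)\alpha}-\eta .$$

*Proof.* We may assume that the right side is positive and that $n\ge k_0$. Put $\pi=d\alpha/\{1+(d-1)\alpha\}-\eta/2$. Let $V$ equal each coordinate vector with probability $\pi/d$, and equal $v=d^{-1/2}(1,\dots,1)$ with probability $1-\pi$. Let $U$ be uniform on $(0,1)$ and independent of $V$. Set
$$X=e^{-\lambda U}V,\qquad Z=1(V\ne v).$$

Condition on $Z_0=1$, and call $i$ *visible* if $U_i>U_0$ and $V_i\in\{V_0,v\}$. As $\lambda\to\infty$, a visible $i$ satisfies
$$|X_0|^2-|X_0-X_i|^2=|X_0||X_i|\{2\langle V_0,V_i\rangle+o(1)\},$$
while for any other $i\ge1$ the left side is eventually negative. So for large $\lambda$, with probability at least $1-\eta/6$, the nearest neighbors of $X_0$ are the visible points in increasing order of $U_i$.

Given $U_0$, the number of visible points is binomial with success probability at least $(1-U_0)/d$. For small $c$ and large $k_0$, it is at least $cn$ with probability at least $1-\eta/6$.

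Given their number, the visible responses are iid Bernoulli with mean $\pi/\{\pi+d(1-\pi)\}<\alpha$. By the strong law, for large $k_0$ their running sample $p$-quantiles vanish from $k_0$ onward with probability at least $1-\eta/6$. Multiplying by $P(Z_0=1)=\pi$ completes the proof. □

Here $H\le\log2$ with $\delta=0$. Letting $\alpha\to0$ shows that the factor in (2) cannot be smaller than $d$. No data-driven choice of $k$ in the stated range helps, and neither does a linear combination of these estimators. For $d\ge2$ we have not determined the best factor within $[d,2d-1]$.

The next theorem shows that the sum of squares in Theorem K1 is of the right order, even when it is spread over many octaves.

**Theorem K2.** *Fix $p$. There is $c>0$ with the following property. For all large $N$ and $e^{-N}\le\delta\le N^{-2}$, there is a distribution on $[0,1]^2$ such that, for all $n\ge4^N$,*

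$$P(Z_0>\tilde\xi_{nh}+\delta)\ge\alpha+c\{N^{-1}\log(1/\delta)\}^{1/2},\qquad h=1.5\times10^{-a},\quad 1\le a\le N .$$

*Proof.* Put $\epsilon^2=\log(1/\delta)/(16N)$, so that $\epsilon\le1/4$. Let $X=\sum_1^ND_a10^{-a}$, with independent digits uniform on $\{0,1,2\}$.

We attach a density on $[0,1]$ to each string of digits, starting with the uniform density for the empty string. If a string has density $g$ with $p$-quantile $\xi$, put $\psi(z)=1(z>\xi)-\alpha$. Its extensions by $0$ and $2$ receive $g(1+\epsilon\psi)$, and its extension by $1$ receives $g(1-2\epsilon\psi)$. Given $X$, let $Z$ have the density of the full string. The three extensions average to $g$, so each string carries the conditional density of $Z$ given that string.

Fix $a$ and condition on the first $a$ digits of $X_0$. Let $g,\xi,\psi$ belong to the first $a-1$ digits. The window consists of the points that share these $a-1$ digits and whose $a$-th digit differs from that of $X_0$ by at most 1. In particular, $\tilde\xi_{nh}$ and $Z_0$ are conditionally independent.

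If $D_a=1$, the response density in the window is $g$, and $Z_0$ exceeds its quantile with probability $\alpha-2\epsilon\alpha p$. Otherwise the density is $g(1-\epsilon\psi/2)$. Its quantile $\xi'$ lies below $\xi$, and it gives mass $\epsilon\alpha p/2$ to $(\xi',\xi]$. On this interval the density of $Z_0$ is at least half the window density, so $Z_0>\xi'$ with probability at least $\alpha+5\epsilon\alpha p/4$. Averaging over $D_a$ gives at least $\alpha+\epsilon\alpha p/6$.

It remains to allow for sampling and for $\delta$. The density of $Z_0$ is at most twice the window density, and the window cdf at $\tilde\xi_{nh}$ is a uniform order statistic. Hence sampling changes the probability by at most
$$CE(K+1)^{-1/2}\le C(3^N/n)^{1/2}.$$
The conditional density of $Z_0$ has expected squared $L^2$ norm at most $(1+2\epsilon^2)^N$. By the Cauchy–Schwarz inequality, the tolerance therefore costs at most $\delta^{1/2}e^{N\epsilon^2}=\delta^{7/16}$. Both losses are $o(\epsilon)$ as $N\to\infty$. □

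## 4. Proof of Theorem K1: Preliminary Lemmas

Fix the $n+1$ observations, and let $\mu$ be the uniform distribution on $\Omega=\{0,\dots,n\}$. A subset of $R^d$ will also stand for the set of indices $i$ with $X_i$ in it. For nonempty $A\subset\Omega$, let $G_A$ be the empirical distribution of $\{W_i:i\in A\}$. Let $\hat H$ be the entropy of $G_\Omega$. By concavity, $E\hat H\le H$.

A *ball* with center $i$ and radius $r$ is a set of indices containing every $i'$ with $|X_{i'}-X_i|<r$ and none with $|X_{i'}-X_i|>r$. It *exposes* its center if
$$G_B[W_i,\infty)\le\alpha .$$
If $Z_0$ exceeds either estimator by more than $\delta$, then at least $p(K+1)$ of the $K$ selected observations have $W_i<W_0$. So the ball formed by these observations and $0$ exposes $0$. By exchangeability, it suffices to bound the expected $\mu$-measure of the set of indices exposed by their own balls.

We use the Hellinger distance
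$$\rho(G,G')=\Big[\sum_w\big\{\sqrt{G(w)}-\sqrt{G'(w)}\big\}^2\Big]^{1/2}.$$
It bounds both $|G(A)-G'(A)|$ and $|\sqrt{G(A)}-\sqrt{G'(A)}|$, and $\rho^2$ is convex in each argument.

**Lemma 1.** *Let $F\subset Q\subset\Omega$, and suppose each $i\in F$ is exposed by a ball $B$ with $\rho(G_B,G_Q)\le\beta$. Then*
$$\mu(F)\le\mu(Q)\min\{\alpha+\beta,\ (\sqrt\alpha+\beta)^2\}.$$

*Proof.* Take $i\in F$ with the smallest $W_i$. Then $\mu(F)\le\mu(Q)G_Q[W_i,\infty)$. Compare $G_Q$ with $G_B$ for the ball exposing $i$. □

Independently of the data, choose a random dyadic grid. Its half-open cubes of level $l\in\mathbb Z$ have side $2^{-l}$. Level $0$ is shifted uniformly, and each coarser level is chosen uniformly among its $2^d$ possibilities. Every fixed point is then uniformly placed within its cube at every level, and a.s. some cube contains the whole sample. Write $Q^{(m)}$ for the $m$-th ancestor of a cube $Q$. Sums over cubes include only those containing sample points.

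For $\Gamma\subset R^d$, let $\mathcal C_l(\Gamma)$ be the set of functions $f$ on $\Omega$ such that $f(i)\le f(i')$ whenever $X_i$ and $X_{i'}$ share a cube of level $l$ and $X_{i'}-X_i\in\Gamma$. These are closed convex cones, increasing in $l$. Put $\varphi^w(i)=1(W_i=w)$, and let $f_l^w$ be the projection of $\varphi^w$ on $\mathcal C_l(\Gamma)$ in $L^2(\mu)$. We need two standard facts about isotonic regression [Robertson, Wright and Dykstra (1988)]:

$$\int(\varphi^w-f_l^w)\,g\,d\mu\le0\quad\text{for } g\in\mathcal C_l(\Gamma), \tag{3}$$

$$\int(\varphi^w-f_l^w)\,\psi(f_l^w)\,d\mu=0\quad\text{for every real function }\psi. \tag{4}$$

The first holds for any projection on a convex cone. The second holds because $f_l^w\pm\tau\psi(f_l^w)$ stays in the cone for small $\tau$. By (4), $0\le f_l^w\le1$ and $\int f_l^w\,d\mu=G_\Omega(w)$.

**Lemma 2.** *Let $\Delta^\Gamma_{l,m}=\sum_w\big(\sqrt{f^w_{l+m}}-\sqrt{f^w_l}\big)^2$. Then $\sum_l\int\Delta^\Gamma_{l,m}\,d\mu\le m\hat H$. In particular, summing over the cubes of all levels,*

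$$\sum_Q\mu(Q)\,\rho^2(G_Q,G_{Q^{(m)}})\le m\hat H. \tag{5}$$

*Proof.* Write $f=f_l^w$ and $f'=f_{l+m}^w$. For $\tau>0$, the function $\log(f+\tau)$ belongs to $\mathcal C_{l+m}(\Gamma)$. So (4) and (3) give
$$\int f\log(f+\tau)\,d\mu=\int\varphi^w\log(f+\tau)\,d\mu\le\int f'\log(f+\tau)\,d\mu .$$
Let $\tau\downarrow0$. We find that $f'=0$ wherever $f=0$, and that
$$\int f'\log f'\,d\mu-\int f\log f\,d\mu\ \ge\ \int f'\log(f'/f)\,d\mu\ \ge\ \int(\sqrt{f'}-\sqrt f)^2d\mu .$$
The last step uses $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $\int f\,d\mu=\int f'\,d\mu$.

Thus $\Phi_l=\sum_w\int f_l^w\log f_l^w\,d\mu$ is nondecreasing, and $\int\Delta^\Gamma_{l,m}\,d\mu\le\Phi_{l+m}-\Phi_l$. By Jensen's inequality, $-\hat H\le\Phi_l\le0$. Summing over $l$ proves the first assertion. For $\Gamma=R^d$, the function $f_l^w$ equals $G_Q(w)$ on each cube $Q$ of level $l$, which gives (5). □

For a cube $P$, let $\beta_m(P)$ be the supremum of $\rho(G_B,G_P)$ over all balls $B\subset P^{(m)}$ with center in $P$ and radius at least $10\,\mathrm{diam}\,P$. It is $0$ if there is no such ball.

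**Lemma 3.** *Summing over the cubes of all levels, $\sum_P\mu(P)\beta_m^2(P)\le C_{d,m}\hat H$.*

*Proof.* Choose a finite symmetric set of axes such that every direction is within angle $\pi/12$ of one of them. Let $\mathcal G$ consist of $R^d$ and of the circular cones of half-angle $\pi/6$ about these axes, with the origin removed. Put $\Delta=\sum_{\Gamma\in\mathcal G}\Delta^\Gamma_{l,m}$.

Let $P$ have level $l+m$, and let $B$ be a ball as above, centered at the point $x$, with radius $r$. Note that $P\subset B$. Let $Y$ be a cube of level $l+m$ that meets $B$, so that $Y\subset P^{(m)}$, and put $U=B\cap Y$. Writing $\mathrm{av}_A$ for the average over $A$, we claim that

$$\rho^2(G_U,G_P)\le2\,\mathrm{av}_U\Delta+2\,\mathrm{av}_P\Delta. \tag{6}$$

Suppose first that $U\ne Y$. Then $Y$ contains a point $y_0$ with $|x-y_0|\ge r$. Every vector $x'-y$ with $x'\in P$ and $y\in Y$ is within $r/5$ of $x-y_0$. Since $\arcsin(1/5)<\pi/12$, all these vectors lie in one circular cone $\Gamma\in\mathcal G$.

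If $y,y'\in Y$ and $y'-y\in\Gamma$, then $\langle x-y',y'-y\rangle>0$, so $|x-y'|<|x-y|$. Hence $1_U\in\mathcal C_{l+m}(\Gamma)$. Also $\pm1_P\in\mathcal C_{l+m}(\Gamma)$. With $f=f_l^w$ and $f'=f_{l+m}^w$, (3) and the definition of $\mathcal C_l(\Gamma)$ give
$$G_U(w)\le\mathrm{av}_Uf',\qquad G_P(w)=\mathrm{av}_Pf',\qquad\max_Uf\le\min_Pf .$$
Put $D=(\sqrt{f'}-\sqrt f)^2$. Two applications of Minkowski's inequality yield
$$\sqrt{G_U(w)}\le\sqrt{\mathrm{av}_Uf}+\sqrt{\mathrm{av}_UD}\le\sqrt{G_P(w)}+\sqrt{\mathrm{av}_PD}+\sqrt{\mathrm{av}_UD}.$$
For the cone $-\Gamma$ we have $-1_U\in\mathcal C_{l+m}(-\Gamma)$, and the same argument bounds $\sqrt{G_P(w)}-\sqrt{G_U(w)}$. Squaring and summing over $w$ proves (6) in this case.

If $U=Y$, then (6) follows from the term $\Gamma=R^d$ and the triangle inequality through $G_{P^{(m)}}$.

Now $G_B$ is a mixture of the $G_U$. By convexity and $P\subset B\subset P^{(m)}$,
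$$\mu(P)\beta_m^2(P)\le4\int_{P^{(m)}}\Delta\,d\mu .$$
Each cube has $2^{md}$ descendants of generation $m$. Sum over $P$ and $l$, and use Lemma 2. □

## 5. Proof of Theorem K1: Conclusion

Fix an integer $b$ with $2^b\ge20\sqrt d$, and put $m=b+2$. Let $F_j$ be the set of indices exposed by some ball with radius in $[2^{-j-1},2^{-j}]$.

For a cube $P$ of level $j+b$, the ancestor $P^{(m)}$ has side $4\cdot2^{-j}$. Call $P$ *central* if it lies in the concentric cube of half that side. For a central $P$, every ball with center in $P$ and radius in the given octave is admitted in the definition of $\beta_m(P)$. Each fixed point lies in a central cube with probability exactly $2^{-d}$.

Put $c_P=\inf_P\omega$. For a cube $Q$ lying $s\ge1$ generations below $P$, put $c_Q=\inf_Q\omega-\inf_{Q^{(1)}}\omega$, the infima being over the geometric cubes. The Lipschitz condition gives
$$0\le c_Q\le2^{-s}\quad(s\ge0),\qquad \omega=\sum_{Q\subset P}c_Q1_Q\ \text{ on }P .$$
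By Lemma 1, for $Q\subset P$ with $P$ central,
$$\mu(F_j\cap Q)\le\mu(Q)\{\sqrt\alpha+\beta_m(P)+\rho(G_Q,G_P)\}^2 .$$

Multiply by $2^dc_Q$, sum over $Q$ and over central $P$, and take expectations over the grid and the data. The left side becomes $E\int_{F_j}\omega\,d\mu$, which is at least $E[\omega(X_0)1(M_j)]$. The weights $2^dc_Q\mu(Q)$ have expected total $E\,\omega(X_0)$. Minkowski's inequality therefore gives (1), with
$$\epsilon_j^2=2^{d+1}E\sum_{s\ge0}2^{-s}\sum_{Q\text{ of level }j+b+s}\mu(Q)\big\{\beta_m^2(Q^{(s)})+\rho^2(G_Q,G_{Q^{(s)}})\big\}.$$
This involves neither $p$ nor $\omega$. By Lemma 3 and (5),
$$\sum_j\epsilon_j^2\le2^{d+1}\sum_{s\ge0}2^{-s}(C_{d,m}+s)H\le C_dH .\qquad\square$$

## 6. Proof of Theorem N1: Preliminary Lemmas

The NN estimator is a kernel estimator with a random bandwidth, but Theorem K1 does not transfer to it. In the example of Theorem N2, the NN radius stays almost constant while $k$ runs through arbitrarily many octaves.

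We shall divide the sample into two main parts. On the first, the *lumps*, each cube is used for boundedly many of the selected values of $k$, so Lemma 3 applies. On the second, the *necks*, the observations recede from a common center through many distance scales, and a ball behaves like a half-space. The factor $2d-1$ comes from the necks, through Lemma 4 below.

At most $2d$ nonzero vectors in $R^d$ can have pairwise nonpositive inner products [Rankin (1955)]. By compactness, there is $\kappa=\kappa_d\in(0,1/4)$ such that at most $2d$ unit vectors have pairwise inner products $\le2\kappa$. Fix a finite $\kappa/2$-net $\mathcal U$ of the unit sphere. For $u\in\mathcal U$, put
$$A(u)=\{u'\in\mathcal U:\langle u,u'\rangle>2\kappa\},\qquad O(u)=\{u'\in\mathcal U:\langle u,u'\rangle\ge-2\kappa\}.$$

**Lemma 4.** *Let $\nu$ be a finitely supported distribution on $\mathcal U\times R$, and let $\gamma\ge0$. Let $F$ be the set of support points $(u,w)$ with*
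$$\nu\{A(u)\times[w,\infty)\}\le\alpha\,\nu\{O(u)\times R\}+\gamma. \tag{7}$$
*Then $\nu(F)\le(2d-1)\alpha+2d\gamma$.*

*Proof.* Choose $(u_1,w_1)\in F$ with the smallest $w$, and delete from $F$ all points with first coordinate in $A(u_1)$. The deleted points lie in $A(u_1)\times[w_1,\infty)$. Repeat until $F$ is exhausted.

The chosen $u_j$ have pairwise inner products $\le2\kappa$, so there are at most $2d$ of them. For any $u'$, the $u_j$ with $u'\in O(u_j)$ form such a family together with $-u'$, so there are at most $2d-1$ of these. Now sum (7) over the chosen points. □

**Parameters.** Fix $0<\epsilon<1/10$. Put $M=\epsilon^{-4}$, let $s$ be the least integer with $2^s\ge40M\sqrt d/\kappa$, and put
$$\theta=\frac{\epsilon}{2^{d+1}(s+1)},\qquad\Lambda=\max(16\epsilon^{-3},\theta^{-1}).$$
Let $N$ be a multiple of an integer $L$. Consider integers $t_1,\dots,t_{N+1}$ with

$$t_1\ge\Lambda,\qquad t_{a+1}\ge\Lambda t_a,\qquad t_{N+1}\le n+1. \tag{8}$$

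Divide $1,\dots,N$ into consecutive *groups* of $L$ indices. When $a$ is under consideration, write $t=t_a$ and $T=t_{a'+1}$, where $a'$ is the last index in the group of $a$. Let $B_i$ consist of $i$ and its $t-1$ nearest neighbors, and let $F_a$ be the set of $i$ exposed by $B_i$.

Call nonnegative random variables $R_a$ *negligible* if they do not depend on $p$ and

$$N^{-1}\sum_{a=1}^NER_a\le C_d\,\epsilon+C_{d,\epsilon}\{L^{-1/2}+(LH/N)^{1/2}\}. \tag{9}$$

Our aim is to show that $\mu(F_a)\le(2d-1)\alpha+R_a$ with negligible $R_a$.

**Padding.** Let $Q_t(i)$ be the smallest cube containing $X_i$ and at least $t$ sample points. It exists because the $X_i$ are distinct. Let $S_t(i)$ be its child containing $X_i$. The cubes $S_t(i)$ partition $\Omega$, and this partition refines the one formed by the $S_T(i)$.

Let $r=r_t(i)$ be the least radius of a closed ball about $X_i$ containing at least $t$ points. Call $i$ *$t$-padded* if this ball lies in a single cube with side in $[Mr,2Mr)$. Given the data, this fails with probability at most $2d/M$.

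Let $\ell$ be the side of $Q_t(i)$. Always $r\le\sqrt d\,\ell$. If $i$ is $t$-padded, the padding cube contains $Q_t(i)$ and has side less than $2M\sqrt d\,\ell$. Hence

$$r_t(i)>\ell/(2M),\qquad B_i\subset Q_t(i)^{(s)}. \tag{10}$$

The same definitions, and the first inequality in (10), apply with $T$ in place of $t$.

A cube $S_T(i)$ with more than $\theta t$ points is called a *lump*. Let $\mathcal L_a$ be the union of the lumps.

**Lemma 5.** *$\mu(F_a\cap\mathcal L_a)\le\alpha\,\mu(\mathcal L_a)+R_a$, with negligible $R_a$.*

*Proof.* Split each cube $S=S_t(i)\subset\mathcal L_a$ into its descendants $P$ of generation $s-1$, and call the resulting partition $\mathcal P_a$. If $i\in P$ is $t$-padded, then (10) shows that $B_i$ is admitted in the definition of $\beta_{2s}(P)$. By Lemma 1,
$$\mu(F_a\cap\mathcal L_a)\le\alpha\,\mu(\mathcal L_a)+\mu\{i\text{ not }t\text{-padded}\}+\sum_{P\in\mathcal P_a}\mu(P)\beta_{2s}(P).$$
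The middle term has mean at most $2d/M$.

A given cube $S$ is used in this way for at most $L+1$ values of $a$. Indeed, if $S$ is itself a lump, then $\theta t_a<|S|<t_a$, which determines $a$. Otherwise the number of points in the parent of $S$ lies in $[t_a,T)$, which determines the group of $a$.

Each $P$ therefore belongs to at most $L+1$ of the $\mathcal P_a$. By the Cauchy–Schwarz inequality and Lemma 3, the average over $a$ of the last term is at most $\{(L+1)C_{d,2s}\hat H/N\}^{1/2}$. □

## 7. Proof of Theorem N1: The Necks

Order the children of each cube by decreasing number of sample points, breaking ties by a fixed rule. This induces an ordering of the sample in which every cube is an interval. Relabel $\Omega$ in this order.

Let $c(i)$ be the first sample point of $Q_T(i)$. Let $u_i\in\mathcal U$ be a net point nearest to the direction of $X_i-c(i)$, chosen arbitrarily if this vector is zero. Call $(u_i,W_i)$ the *mark* of $i$. It depends on $a$ only through its group.

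There are at most $(n+1)/T$ values of $c(i)$. To see this, take the smallest cube with at least $T$ points that begins with a given value $c$. Its first child is its largest, so none of its children has $T$ points. Different values of $c$ therefore give disjoint cubes.

Let $I_c$ be the largest interval of indices that is a cube beginning with $c$. Among these intervals, $I_{c(i)}$ is the smallest containing $i$. So $c(i)$ changes only at their endpoints.

Cut $\Omega$ into consecutive *blocks* $J$ whose length is the power of 2 in $[t/\epsilon^2,2t/\epsilon^2)$. The last block may be shorter. Let $\nu_J$ be the distribution of the marks in $J$. Call $J$ *regular* if the following hold.

(i) $J$ contains no endpoint of a lump or of an interval $I_c$.

(ii) At most $\epsilon t$ indices in $J$ fail to be $T$-padded.

(iii) For every interval $V\subset J$ and every set $D$ of marks, the number of indices in $V$ with mark in $D$ is within $\epsilon t$ of $|V|\nu_J(D)$.

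The last block fails (i), because $\Omega$ is one of the $I_c$.

**Lemma 6.** *The $\mu$-measure of the union of the irregular blocks is negligible.*

*Proof.* Each interval $I_c$ or lump makes at most $4t/\epsilon^2$ indices lie in blocks failing (i). Within a group, $\sum t_a\le T$. A cube $S=S_T(i)$ is a lump only when $t_a<|S|/\theta$, and these $t_a$ sum to at most $2|S|/\theta$. So the measure of the blocks failing (i), summed over a group, is at most $4\epsilon^{-2}(1+2/\theta)$. Its average over $a$ is at most $C_{d,\epsilon}/L$.

The blocks failing (ii) have expected measure at most $2\epsilon^{-3}\cdot2d/M=4d\epsilon$.

For (iii), cut each block into sub-blocks $I$ whose length is the power of 2 in $(\epsilon t/8,\epsilon t/4]$. Let $\|\cdot\|$ denote total variation distance. An interval $V$ is a union of sub-blocks and at most two fragments. So (iii) holds if
$$\sum_{I\subset J}|I|\,\|\nu_I-\nu_J\|\le\epsilon t/2 .$$
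By the inequalities of Markov, Pinsker and Jensen, the blocks failing (iii) have measure at most $4\epsilon^{-3}\sqrt{\Theta_a}$, where
$$\Theta_a=\sum_J\sum_{I\subset J}\mu(I)\,\mathrm{KL}(\nu_I\,\|\,\nu_J).$$

For $i$ distributed as $\mu$, let $h_q$ be the conditional entropy of $W_i$ given $\lfloor i/2^q\rfloor$. Let $h'_q$ be that of $u_i$ given $\lfloor i/2^q\rfloor$ and $W_i$. Both are nondecreasing in $q$. If the sub-blocks and blocks have lengths $2^q$ and $2^{q'}$, the chain rule gives
$$\Theta_a=(h_{q'}-h_q)+(h'_{q'}-h'_q).$$
By (8), the ranges $(q,q']$ for different $a$ are disjoint. The first differences therefore sum to at most $\hat H$, and the second sum to at most $\log|\mathcal U|$ in each group. Thus
$$N^{-1}\sum_a\Theta_a\le\hat H/N+L^{-1}\log|\mathcal U|,$$
and the lemma follows from Jensen's inequality. □

By (i), a regular block either lies inside a lump or meets no lump. In the second case we call it a *neck*.

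**Lemma 7.** *Let $J$ be a neck. Suppose that $i\in F_a\cap J$ is both $t$-padded and $T$-padded, lies at least $5t/\epsilon$ positions from each end of $J$, and satisfies $\nu_J(\{u_i\}\times R)\ge\epsilon$. Then its mark satisfies (7) with $\nu=\nu_J$ and $\gamma=12\epsilon$.*

*Proof.* The point $c(j)$ is the same for all $j\in J$. Take it as the origin. The cubes $Q_T(j)$, $j\in J$, are intervals beginning with this point, so they increase with $j$. Let $\ell_j$ be their sides.

Since $J$ meets no lump, $Q_t(j)=Q_T(j)$ on $J$, and each value of $\ell_j$ is taken at most $2^d\theta t$ times in $J$. Put $g=\lfloor\epsilon t\rfloor$, so that $g\ge(s+1)2^d\theta t$. Then

$$\ell_{j+g}>2^s\ell_j\qquad\text{whenever } j,\ j+g\in J. \tag{11}$$

Suppose $j$ is $T$-padded and $j,\ j-g\in J$. The cube $Q_T(j-g)$ contains the origin and at least $T$ points, and its diameter is at most $\kappa\ell_j/(40M)$. Hence
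$$\ell_j/(2M)<r_T(j)\le|X_j|+\kappa\ell_j/(40M).$$
It follows that $|X_j|\ge\ell_j/(4M)$, and so

$$|y|\le\kappa|X_j|/10\qquad\text{for all }y\in Q_T(j-g). \tag{12}$$

Consider the $\lceil4t/\epsilon\rceil$ positions ending at $i-g$. By (ii) and (iii), more than $t$ of them are $T$-padded and have direction mark $u_i$. Since $|B_i|=t$, there is among these positions a last index $j$ that is $T$-padded, has $u_j\in A(u_i)$, and is not in $B_i$. Both $j-g$ and $i+g$ lie in $J$.

The cosine of the angle between $X_i$ and $X_j$ is at least $\kappa$, and $0<|X_j|\le\kappa|X_i|$ by (12). Therefore $|X_i-X_j|^2\le|X_i|^2-\kappa|X_i||X_j|$. As $j\notin B_i$,

$$r_t(i)\le|X_i-X_j|\le|X_i|-\kappa|X_j|/2. \tag{13}$$

By (13), every point $y$ of $B_i$ satisfies $\langle X_i,y\rangle>0$ and $|y|\ge\kappa|X_j|/2$. So its direction mark lies in $O(u_i)$ if its index is in $J$. Moreover, by (12), $B_i$ misses $Q_T(j-g)$.

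By (10) and (11), $B_i$ lies in the cube $Q_T(i)^{(s)}$, which is contained in $Q_T(i+g)$ but does not contain the index $i+g$. Since cubes are intervals,
$$B_i\subset(j-g,\ i+g).$$

Let $V=(j,i]$. Counting $B_i$ from above with (iii),
$$t\le|V|\,\nu_J\{O(u_i)\times R\}+3\epsilon t ,$$
and in particular $|V|\ge t/2$.

On the other hand, by the choice of $j$, the ball $B_i$ contains every $T$-padded index in $(j,i-g]$ with direction mark in $A(u_i)$. Since $B_i$ exposes $i$, (ii) and (iii) give
$$|V|\,\nu_J\{A(u_i)\times[W_i,\infty)\}-3\epsilon t\le\alpha t .$$
Substitute the upper bound for $t$ on the right and divide by $|V|$. □

## 8. Proof of Theorem N1: Conclusion

In a neck, the indices too close to an end form a proportion at most $11\epsilon$. Those with $\nu_J(\{u_i\}\times R)<\epsilon$ form a proportion at most $\epsilon|\mathcal U|$. By Lemmas 7 and 4, the remaining indices that are exposed and doubly padded form a proportion at most $(2d-1)\alpha+24d\epsilon$. In all of $\Omega$, the indices that are not doubly padded have expected measure at most $4d/M$.

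The necks are disjoint from $\mathcal L_a$. Together with $\mathcal L_a$ and the irregular blocks, they cover $\Omega$. Lemmas 5 and 6 now give $\mu(F_a)\le(2d-1)\alpha+R_a$ with negligible $R_a$. By exchangeability, for all $p$,

$$P(Z_0>\hat\xi_{n,t_a-1}+\delta)\le(2d-1)\alpha+ER_a. \tag{14}$$

Given $\eta$, choose first $\epsilon$, then $L$, and then a multiple $N\le C_{d,\eta}(1+H)$ of $L$, so that the right side of (9) is less than $\eta$. By (14), every sequence satisfying (8) contains a term $t_a$ such that (2) holds at $k=t_a-1$ for all $p$.

Call $k$ bad if (2) fails for some $p$. If more than a sufficiently large absolute constant times $N\log\Lambda$ octaves contained a bad $k$, we could select a sequence (8) in which every $t_a-1$ is bad. This is impossible, and the theorem is proved. □
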